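# Aubin Property and the Number of Critical Points in Cone Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many critical points a canonically perturbed program with $C^2$ data and a closed convex constraint set $K\subset\mathbb R^m$, $m\ge2$, can have near a point where the critical point map has the Aubin property. Every arrangement of $r$ linear hyperplanes in $\mathbb R^{m-1}$ with $R$ chambers yields a program in which $K$ is given by $r$ convex quadratic inequalities and this number is $R-1$. Among convex sets described by $r$ inequalities of class $C^2$ under the Mangasarian-Fromovitz condition, generic arrangements give the exact maximum, provided that $m\le4$ or that $r$ is large in terms of $m$. In the same class with $r$ unrestricted, $m$ fixed and a constraint Jacobian of norm at most one, the maximum for Aubin constant $c$ has the order $c^{(m-2)/2}$ as $c\to\infty$.

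**Keywords** Cone constrained optimization · Aubin property · Multiplicity of critical points · Hyperplane arrangements · Topological degree

**Mathematics Subject Classification** 49K40 · 90C31 · 49J53 · 52C35

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be $C^2$ functions, where $m\ge2$, and let $K\subset\mathbb R^m$ be closed and convex. We study the programs

$$P(p),\ p=(a,b):\qquad \min_x\ f(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in K \tag{1}$$

for small $p$. With $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ and the normal cone map $N_K$, the *critical points* of $P(p)$ are the solutions $(x,\lambda)$ of

$$D_xL(x,\lambda)=a,\qquad \lambda\in N_K(g(x)-b). \tag{2}$$

They form the set $\Sigma(p)$. Fix $(\bar x,\bar\lambda)\in\Sigma(0)$ and put $\bar y=g(\bar x)$. The map $\Sigma$ has the *Aubin property with constant $c$* at this point if, for some neighborhoods $U$ of $0$ and $V$ of $(\bar x,\bar\lambda)$,

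$$\operatorname{dist}(z,\Sigma(p'))\le c\|p-p'\|\qquad\text{for all } p,p'\in U,\ z\in\Sigma(p)\cap V .$$

The *multiplicity* of $(\bar x,\bar\lambda)$ is the least $d$ such that, for some neighborhoods $U$ and $V$, the set $\Sigma(p)\cap V$ has at most $d$ elements for all $p\in U$. Under the Aubin property, $d=1$ means strong regularity.

Our main case is that of a convex set described by smooth inequalities,

$$K=\{y\mid h_j(y)\le0,\ j=1,\dots,r\},\qquad h_j\in C^2,\qquad \text{MFCQ holds at }\bar y. \tag{3}$$

Here MFCQ is the Mangasarian-Fromovitz constraint qualification.

Dontchev and Rockafellar [6] proved that the Aubin property implies $d=1$ for polyhedral $K$. Klatte and Kummer [12] showed that it implies nondegeneracy for every closed convex $K$, and $d=1$ for convex programs. Uniqueness was later established at local minimizers of second-order cone and semidefinite programs [4,3], and by Ma and Sun [13] at all critical points when $K$ is $C^2$-cone reducible. For composite problems see [9].

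Uniqueness can fail in general. Kummer gave an unconstrained example with a piecewise quadratic $C^1$ objective [11, Ex. BE.4]. Ma and Sun [13, §5] gave an example with a semialgebraic convex set in $\mathbb R^3$, which can be adjusted to any finite number of branches. For definable prox-regular functions, Ouyang and Milzarek [15] expressed the local degree by an Euler characteristic and thereby characterized uniqueness.

How large can $d$ be for data of a given size? Section 5 of the manuscript [12] concludes that $d=1$ in the setting (3). This is true for linearly independent active gradients, but we shall see that it fails under MFCQ. Let $d(m,r)$ be the supremum of the multiplicities under the Aubin property, taken over all $n,f,g$ and all convex sets (3). Put

$$R(r,\nu)=2\sum_{i=0}^{\nu-1}\binom{r-1}{i}.$$

By Schläfli's classical formula, $r$ linear hyperplanes cut $\mathbb R^\nu$ into at most $R(r,\nu)$ open chambers, with equality in general position. We prove

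$$d(m,r)\ \ge\ R(r,m-1)-1,\qquad\text{with equality if } m\le4 \text{ or } r\ge r_0(m). \tag{4}$$

Thus $d(3,r)=2r-1$, $d(4,r)=r^2-r+1$, and $d(m,r)\ge2^r-1$ for $m>r$. We also prove

$$d\le C_m\,(1+\|Dg(\bar x)\|)^{m-2}\,(1+c)^{(m-2)/2} \tag{5}$$

under (3), and show that the exponent of $c$ is best possible. If $\bar\lambda\neq0$, then (5) holds for every closed convex $K$ with a directionally differentiable projection. Neither upper bound depends on $n$. We know of no earlier sharp bounds for $d$ in terms of $r$ or $c$.

Section 2 collects the tools. Section 3 contains the examples. In section 4 we reduce (2) to a homogeneous equation, which is used in section 5 to prove (5) and in section 6 to complete the proof of (4).

## 2 Preliminaries

Symbols such as $C_m$ denote constants that depend only on the subscript. Homology has rational coefficients, and $b_i$ is the $i$-th Betti number. A map is *discrete* if all points of its fibers are isolated. We write $\Pi_K$ for the Euclidean projection onto $K$.

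**Proposition 1** *Let $F$ be a continuous map from a domain in $\mathbb R^s$ to $\mathbb R^s$, $s\ge2$.*

1. (Fusek [8]) *If $F$ is locally Lipschitz and directionally differentiable, and $F^{-1}$ has the Aubin property at $(F(u),u)$, then $u$ is isolated in its fiber.*
2. (Černavskii, Väisälä; see [18] and [16, §I.4]) *If $F$ is open and discrete, then its local degrees are nonzero and have a common sign. The absolute value of the local degree at $u$ is the largest cardinality of a fiber of $F|_V$, for every sufficiently small neighborhood $V$ of $u$.*

We call $F:\mathbb R^s\to\mathbb R^s$ a map *of type $d$* (with constant $c$) if it is Lipschitz and positively homogeneous, $F^{-1}(0)=\{0\}$, $|\deg F|=d$, and

$$\operatorname{dist}(u,F^{-1}(v))\le c\|F(u)-v\|\qquad\text{for all }u,v .$$

In particular, $\|u\|\le c\|F(u)\|$. The type is preserved under composition with positively homogeneous bi-Lipschitz homeomorphisms, and when passing from $(u,v)\mapsto(u,F(v))$ to $F$. It is also preserved, with constant $2c$, when a positively homogeneous map of Lipschitz rank at most $1/(2c)$ is added. This follows from the perturbation theorem for metric regularity (cf. [11, §4.1]) and homotopy invariance of the degree.

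**Proposition 2** (Rockafellar and Wets [17, 13.5, 13.14, 13.17, 13.40]) *If $\Pi_K$ is directionally differentiable at $\bar z=\bar y+\bar\lambda$, then*

$$\Pi_K'(\bar z;\cdot)=(I+\partial\theta)^{-1},$$

*where $\theta$ is proper, closed, convex and positively homogeneous of degree 2, with $\operatorname{dom}\theta\subset\bar\lambda^\perp$.*

*Under (3), $\Pi_K$ is directionally differentiable near $\bar z$. With $j$ running through the indices active at $\bar y$, put $n_j=\nabla h_j(\bar y)$ and*

$$M=\Big\{\mu\ge0\ \Big|\ \sum_j\mu_jn_j=\bar\lambda\Big\},\qquad \mathcal C=\{w\mid\langle n_j,w\rangle\le0\ \forall j,\ \langle\bar\lambda,w\rangle=0\}.$$

*Then $M$ is a nonempty polytope, $\operatorname{dom}\theta=\mathcal C$, and*

$$\theta(w)=\max_{\mu\in M}\ \tfrac12\sum_j\mu_jD^2h_j(\bar y)(w,w)\qquad(w\in\mathcal C). \tag{6}$$

**Proposition 3** (Basu, Pollack and Roy [1]) *Let $Y\subset\mathbb R^s$ be an algebraic set of dimension $N$ defined by polynomials of degree at most 2. Partition $Y$ according to the sign vector of $r\ge1$ further polynomials of degree at most 2. For $0\le i\le N$, the $i$-th Betti numbers of the parts sum to at most $C_s\,r^{N-i}$.*

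## 3 Many critical points under the Aubin property

Let $\nu=m-1$, and let $v_1,\dots,v_r\in\mathbb R^\nu$ satisfy $0<\|v_j\|\le1$. Denote by $R$ the number of chambers of the hyperplanes $v_j^\perp$, and put

$$u(w)=\min_j|\langle v_j,w\rangle|,\qquad I(w)=\{j\mid |\langle v_j,w\rangle|=u(w)\}.$$

Suppose that $u(w)>0$, and let $\varepsilon_j$ be the sign of $\langle v_j,w\rangle$. Let $S(w)$ be the subspace on which the forms $\langle\varepsilon_jv_j,\cdot\rangle$, $j\in I(w)$, coincide. It contains $w$. The vectors $\varepsilon_jv_j$, $j\in I(w)$, have a common projection $\ell(w)$ onto $S(w)$, and $\langle\ell(w),w\rangle=u(w)$. Since only finitely many vectors $\ell(w)$ occur,

$$\sigma:=\min\{\|\ell(w)\|\mid u(w)>0\}\in(0,1].$$

For $e\in\mathbb R^\nu$, let $Z_\gamma(e)$ be the set of solutions $w$ of

$$e\in\gamma w-\operatorname{conv}\{\langle v_j,w\rangle v_j\mid j\in I(w)\}. \tag{7}$$

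**Lemma 1** *Let $0<\gamma\le\sigma^2/2$. Then $Z_\gamma(e)$ has at most $R-1$ elements, and exactly $R-1$ if $u(e)>0$. For all $e,e'$ and all $w\in Z_\gamma(e)$,*

$$\|w\|\le\|e\|/\gamma,\qquad\operatorname{dist}(w,Z_\gamma(e'))\le\|e-e'\|/\gamma .$$

*Proof* Put $q=e/\gamma$. A point $w$ with $u(w)=0$ solves (7) if and only if $w=q$. We claim that a chamber $B$ contains no solution if $e\in\operatorname{cl}B$, and exactly one otherwise.

With the signs $\varepsilon_j$ of $B$, define the concave function $u_B(w)=\min_j\varepsilon_j\langle v_j,w\rangle$. Then $B=\{u_B>0\}$ and $\operatorname{cl}B=\{u_B\ge0\}$. For $t\ge0$, let $w(t)$ minimize $\frac12\|w-q\|^2-tu_B(w)$. This point depends continuously on $t$. It is characterized by $w(t)=q+t\xi$ for some supergradient $\xi$ of $u_B$ at $w(t)$. Hence, with $\varphi(t)=u_B(w(t))$, the solutions in $B$ are exactly the points $w(t)$ with

$$t>0,\qquad\varphi(t)=\gamma t .$$

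Fix a unit vector $y\in B$. Every supergradient satisfies $\|\xi\|\ge\langle\xi,y\rangle\ge u_B(y)>0$. So concavity gives

$$\varphi(t)\ge u_B(q)+t\|\xi\|^2\ge u_B(q)+t\,u_B(y)^2. \tag{8}$$

If $\varphi(t)>0$, projection onto $S=S(w(t))$ gives $w(t)=\Pi_Sq+t\ell$ with $\ell=\ell(w(t))$. Thus $\varphi(t)=\langle\ell,q\rangle+t\|\ell\|^2$. Wherever it is positive, $\varphi$ is therefore a continuous selection of finitely many affine functions with slopes at least $2\gamma$.

If $u_B(q)\ge0$, then $\varphi>0$ on $(0,\infty)$ by (8). Hence $\varphi(t)\ge2\gamma t$, and there is no solution. If $u_B(q)<0$, then $\{\varphi>0\}=(t_0,\infty)$ for some $t_0>0$. On this interval $\varphi(t)-\gamma t$ increases strictly from $-\gamma t_0$ to $\infty$. This proves the claim.

The count follows. If $u(e)>0$, every chamber but one contributes a solution. If $u(e)=0$, then $e$ lies in the closure of at least two chambers, and $q$ is the only additional solution.

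Let $w_B(e)$ be the solution in $B$ if $e\notin\operatorname{cl}B$, and put $w_B(e)=e/\gamma$ otherwise. Then

$$Z_\gamma(e)=\{w_B(e)\mid e\notin B\}. \tag{9}$$

For a solution $w\in B$, projecting (7) onto $S=S(w)$ gives $\Pi_Se=\gamma w-\langle\ell,w\rangle\ell$. The right-hand side defines a symmetric operator on $S$ whose eigenvalues are among $\gamma$ and $\gamma-\|\ell\|^2\le-\gamma$. So $w_B$ is a selection of finitely many linear maps of norm at most $1/\gamma$.

The graph of $w_B$ is closed. Indeed, a limit of solutions in $B$ solves (7) for the limit parameter $e$. It either lies in $B$, or lies on the boundary of $B$ and equals $e/\gamma$. In both cases it is $w_B(e)$. Consequently $w_B$ is continuous, and hence Lipschitz with rank $1/\gamma$.

Finally, let $w=w_B(e)$ with $e\notin B$. If $e'\notin B$, take $w'=w_B(e')$. Otherwise the segment $[e,e']$ contains a boundary point $e''$ of $B$. It lies in the closure of another chamber $B'$, and $w_B(e'')=e''/\gamma=w_{B'}(e'')$. In this case take $w'=w_{B'}(e')$. In both cases $w'\in Z_\gamma(e')$ by (9), and $\|w-w'\|\le\|e-e'\|/\gamma$. □

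**Theorem 1** (Programs from arrangements) *Put $\gamma=\sigma^2/4$. On $\mathbb R^m=\mathbb R^\nu\times\mathbb R$, let $g$ be the identity and*

$$f(w,t)=t-\tfrac{1-\gamma}2\|w\|^2,\qquad K=\{(w,t)\mid \|w\|^2-\langle v_j,w\rangle^2\le2t,\ j=1,\dots,r\}.$$

*These inequalities are convex and satisfy Slater's condition. At $\bar x=0$, $\bar\lambda=(0,-1)$, the map $\Sigma$ has the Aubin property with constant $c_0/\sigma^2$, where $c_0$ is an absolute constant. The multiplicity is $R-1$.*

*Proof* Convexity follows from $\|v_j\|\le1$, and $(0,1)$ is a Slater point.

Write $a=(a_1,a_2)$, $b=(b_1,b_2)$ and $x-b=(w,t)$. The first condition in (2) says

$$\lambda=\big(a_1+(1-\gamma)(w+b_1),\ a_2-1\big).$$

For $a_2<1$, the second condition then holds if and only if $2t=\|w\|^2-u(w)^2$ and $w\in Z_{\gamma(p)}(e(p))$, where

$$\gamma(p)=1-\frac{1-\gamma}{1-a_2},\qquad e(p)=\frac{a_1+(1-\gamma)b_1}{1-a_2}.$$

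On a small ball around $p=0$, both functions are Lipschitz with rank 2, and $\gamma/2\le\gamma(p)\le2\gamma$. So Lemma 1 applies. All critical points tend to $(\bar x,\bar\lambda)$ as $p\to0$. Their number is at most $R-1$, with equality for arbitrarily small $p$.

Shrink the ball so that $\|w\|\le1$ for all solutions. If $w\in Z_{\gamma(p)}(e(p))$, then (7) shows that

$$w\in Z_{\gamma(p')}\big(e(p)+(\gamma(p')-\gamma(p))w\big).$$

Lemma 1 yields $w'\in Z_{\gamma(p')}(e(p'))$ with $\|w-w'\|\le8\|p-p'\|/\gamma$. For $\|w\|\le1$, the pair $(x,\lambda)$ is a Lipschitz function of $(w,p)$ with an absolute constant. This proves the Aubin property. □

Hyperplanes in general position now give the inequality in (4).

*Remark 1* (Two inequalities). The coordinate lines in $\mathbb R^2$ lead to

$$\min\ t-\tfrac7{16}(w_1^2+w_2^2)\quad\text{subject to}\quad w_1^2\le2t,\quad w_2^2\le2t .$$

For $a=(\varepsilon,\varepsilon,0)$ and $b=0$, the $w$-components of the critical points are

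$$-\tfrac83(\varepsilon,\varepsilon),\qquad(8\varepsilon,-\tfrac87\varepsilon),\qquad(-\tfrac87\varepsilon,8\varepsilon).$$

So MFCQ does not suffice for the equivalence stated in [12, §5]. The Hessian $\sum_j\mu_jD^2h_j(\bar y)$ varies along the segment $M$, and this variation is lost when $\mu$ is restricted to $\operatorname{im}Dh(\bar y)$ as is done there.

**Corollary 1** (Growth with the Aubin constant) *Let $m\ge3$. For every integer $N\ge1$, Theorem 1 provides a program with Aubin constant $C_mN^2$ and multiplicity $2(N+2)^{m-2}-1$.*

*Proof* Use the linear forms

$$\frac{w_\nu}{4N}\qquad\text{and}\qquad\frac12\Big(w_i-\frac jNw_\nu\Big)\quad(1\le i<\nu,\ 0\le j\le N).$$

They define $2(N+2)^{\nu-1}$ chambers.

To estimate $\sigma$, let $u(w)>0$. By scaling and symmetry we may assume $w_\nu=1$, so that $u(w)\le1/(4N)$. Suppose that some form $(i,j)$ is active. Then $0<|w_i-j/N|\le1/(2N)$. Hence $w_i$ lies strictly between two consecutive multiples of $1/N$, and each active $j/N$ is one of these two. Let $y_i$ be their midpoint. Put $y_i=0$ for the other $i<\nu$, and $y_\nu=1$.

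All active forms, taken with their signs at $w$, have the value $1/(4N)$ at $y$. Thus $y\in S(w)$ and $\langle\ell(w),y\rangle=1/(4N)$. Since $\|y\|\le2\sqrt\nu$, we obtain $\sigma\ge1/(8N\sqrt\nu)$. □

## 4 Reduction to a homogeneous equation

From now on, $\Sigma$ has the Aubin property with constant $c$ at $(\bar x,\bar\lambda)$, the multiplicity is $d$, and $\Pi_K$ is directionally differentiable near $\bar z$. Put

$$\alpha=\|Dg(\bar x)\|,\qquad c_1=3(1+\alpha)(1+c),\qquad E=\operatorname{span}\operatorname{dom}\theta,\qquad\nu=\dim E .$$

The map $P=\Pi_K'(\bar z;\cdot)$ takes values in $E$ and satisfies $P=P\circ\Pi_E$. We regard $\theta$ as a function on $E$, and take its subdifferential in $E$.

**Lemma 2** *The multiplicity $d$ is finite, and there is a symmetric operator $W$ on $E$ such that*

$$F(\zeta)=P\zeta+W(\zeta-P\zeta)$$

*is a map of type $d$ on $E$. Moreover,*

$$\eta\in\partial\theta(w),\quad w+W\eta=v-Wv'\quad\Longrightarrow\quad\|w+\eta\|\le2c_1(\|v\|+\alpha\|v'\|). \tag{10}$$

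*If $\nu\le1$, or if (3) holds and $\bar\lambda=0$, then $d=1$.*

*Proof* The substitution $z=g(x)-b+\lambda$ transforms (2) into $G(x,z)=p$, where

$$G(x,z)=\big(\nabla f(x)+Dg(x)^*(z-\Pi_K(z)),\ g(x)-\Pi_K(z)\big).$$

It also shows that $G^{-1}$ has the Aubin property with constant $c_1$ at $(0,\bar u)$, where $\bar u=(\bar x,\bar z)$. By Proposition 1, $G$ is open and discrete near $\bar u$, and $d$ is the absolute value of its local degree.

As $t\downarrow0$, the maps $G_t(u)=G(\bar u+tu)/t$ converge locally uniformly to

$$G'(\xi,\zeta)=\big(H\xi+A^*(\zeta-P\zeta),\ A\xi-P\zeta\big), \tag{11}$$

where $H=D^2_{xx}L(\bar x,\bar\lambda)$ and $A=Dg(\bar x)$. Given $u$ and $v$, for small $t$ there is $u_t$ with $G_t(u_t)=v$ and $\|u_t-u\|\le c_1\|G_t(u)-v\|$. If $v=0$, then $u_t=0$ for small $t$, because $\bar u$ is an isolated zero of $G$. Passing to the limit shows that $G'$ is of type $d$ with constant $c_1$.

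Next move the $E^\perp$-component of $\zeta$ into the first variable, and the $E^\perp$-component of the second equation into the first equation. This regrouping is isometric. It gives a map of the form (11) with $\zeta\in E$, in which $H$ and $A$ are replaced by

$$\tilde H(\xi,\zeta^\perp)=(H\xi+A^*\zeta^\perp,\ \Pi_{E^\perp}A\xi),\qquad\tilde A(\xi,\zeta^\perp)=\Pi_EA\xi .$$

Here $\tilde H$ is symmetric and $\|\tilde A\|\le\alpha$. After a small symmetric perturbation, $\tilde H$ is invertible, and the resulting map $\tilde G$ is of type $d$ with constant $2c_1$.

Put $W=\tilde A\tilde H^{-1}\tilde A^*$. Taking the first component $a$ of $\tilde G$ as a new variable turns $\tilde G$ into

$$(a,\zeta)\mapsto\big(a,\ \tilde A\tilde H^{-1}a-F(\zeta)\big).$$

Hence $F$ is of type $d$. Under the premise of (10), $\zeta=w+\eta$ satisfies $F(\zeta)=v-Wv'$. So $\zeta$ is a component of a preimage of $(-\tilde A^*v',-v)$ under $\tilde G$, which proves (10).

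If $\nu\le1$, then $|\deg F|\le1$. If (3) holds and $\bar\lambda=0$, then $M=\{0\}$ and $P=\Pi_{\mathcal C}$. In that case (11) describes the critical points of a quadratic program with the polyhedral constraint set $\mathcal C$, and $d=1$ by [6]. □

## 5 Multiplicity versus the Aubin constant

The next proof bounds Betti numbers by placing a polyhedron between two sublevel sets. This device is familiar from persistent homology, cf. [5].

**Lemma 3** *Let $\nu\ge2$, and let $\psi:\mathbb R^\nu\to\mathbb R$ be $C^1$ and positively homogeneous of degree 2. Suppose that $\nabla\psi$ is Lipschitz with rank $\kappa$ and that $\|\nabla\psi(\zeta)\|\ge\|\zeta\|$ for all $\zeta$. Then*

$$|\deg\nabla\psi|\le C_\nu\,\kappa^{(\nu-1)/2}.$$

*Proof* Note that $\kappa\ge1$. Approximating $\psi$ on the unit sphere $\mathbb S$, choose $\psi_0$ positively homogeneous of degree 2 and smooth off the origin, with

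$$\|\nabla\psi_0(\zeta)-\nabla\psi(\zeta)\|\le\|\zeta\|/(32\nu).$$

The two gradients have the same degree. At a critical point of $\psi_0|_{\mathbb S}$ we have $\nabla\psi_0(\zeta)=2\psi_0(\zeta)\zeta$, and hence $|\psi_0(\zeta)|\ge1/4$. Therefore the inclusion

$$X_-=\{\zeta\in\mathbb S\mid\psi_0(\zeta)\le-1/8\}\ \subset\ X_0=\{\zeta\in\mathbb S\mid\psi_0(\zeta)\le0\}$$

is a homotopy equivalence.

The field $\nabla\psi_0$ points into the unit ball exactly where $\psi_0<0$, and its tangential part points out of $X_0$ along the boundary of $X_0$. Morse's index formula for vector fields [14] thus gives $\deg\nabla\psi_0=1-\chi(X_0)$.

Transfer $X_-$ and $X_0$ radially to the boundary $Y$ of $[-1,1]^\nu$. Since $\|\zeta\|\ge1$ on $Y$, we still have $\psi_0\le-1/8$ on $X_-$. Triangulate $Y$ by at most $C_\nu\kappa^{(\nu-1)/2}$ simplices of diameter at most $\delta=1/(4\sqrt\kappa)$. Let $\hat\psi$ be the piecewise affine interpolant of $\psi$. Taylor's formula gives $|\hat\psi-\psi|\le\kappa\delta^2/2=1/32$. Also $|\psi-\psi_0|\le1/64$ on $Y$. Hence

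$$X_-\subset\{\hat\psi\le-1/16\}\subset X_0 .$$

The homology of the middle set therefore maps onto that of $X_0$. The middle set is a polyhedral complex with at most two cells for each simplex. So the Betti numbers of $X_0$ sum to at most $2C_\nu\kappa^{(\nu-1)/2}$. □

**Theorem 2** (Bound in terms of the Aubin constant) *Let $\Sigma$ have the Aubin property with constant $c$ at $(\bar x,\bar\lambda)$. Suppose that (3) holds, or that $\bar\lambda\ne0$ and $\Pi_K$ is directionally differentiable near $\bar z$. Then the multiplicity satisfies (5). The exponent $(m-2)/2$ cannot be lowered, even if $g$ is the identity and $K$ is given by convex quadratic inequalities under Slater's condition.*

*Proof* By Lemma 2 we may assume $\bar\lambda\ne0$ and $\nu\ge2$. Then $\nu\le m-1$ by Proposition 2.

Choose $\tau\in[1,2]$ at distance at least $1/(2\nu)$ from all eigenvalues of $W$. The symmetric operator

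$$T=(\tau I-W)^{-1}W=\tau(\tau I-W)^{-1}-I$$

has norm at most $4\nu+1$. Let $\psi$ be the sum of $\frac12\langle T\zeta,\zeta\rangle$ and the convex conjugate of $\frac12\|\cdot\|^2+\tau\theta$. Then $\psi$ is positively homogeneous of degree 2, and $\nabla\psi=T+(I+\tau\partial\theta)^{-1}$ is Lipschitz with rank $4\nu+2$.

For $\eta\in\partial\theta(w)$ one computes

$$v:=\nabla\psi(w+\tau\eta)=(I-W/\tau)^{-1}(w+W\eta)=(I-W/\tau)^{-1}F(w+\eta).$$

By Minty's parametrization, $w+\eta\mapsto w+\tau\eta$ is a positively homogeneous bi-Lipschitz homeomorphism of $E$. So $\nabla\psi$ is of type $d$. Since $\langle w,\eta\rangle\ge0$, estimate (10) with $v'=v/\tau$ gives

$$\|w+\tau\eta\|\le2\|w+\eta\|\le12(1+\alpha)^2(1+c)\,\|v\| .$$

Lemma 3, applied to $12(1+\alpha)^2(1+c)\,\psi$, yields (5). Sharpness is trivial for $m=2$ and follows from Corollary 1 for $m\ge3$. □

## 6 Multiplicity versus the number of inequalities

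In this section $K$ has the form (3). We relate $d$ to the set of directions of negative curvature by means of a Moreau envelope. This route, including the propagation of inertia across strata, is taken from Ouyang and Milzarek [15]. For counting we need a single Betti number in place of their Euler characteristic.

**Lemma 4** *Let $\nu\ge2$, and let $\psi:\mathbb R^\nu\to\mathbb R$ be semialgebraic and positively homogeneous of degree 2, with $\nabla\psi$ of type $d\ge1$. At all points near which $\psi$ is $C^2$, the Hessian is nonsingular and has the same number $k$ of negative eigenvalues. With $X=\{\psi<0\}$,*

$$d=1\ \text{ if }k=0,\qquad d=b_0(X)-1\ \text{ if }k=1,\qquad d=b_{k-1}(X)\ \text{ if }k\ge2 .$$

*Proof* The Hessians and their inverses are uniformly bounded, since $\nabla\psi$ is Lipschitz and metrically regular. Semialgebraic Lipschitz maps are directionally differentiable. So by Proposition 1 all Hessian determinants have the same sign.

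By semialgebraic stratification there is a closed semialgebraic set of codimension at least 2 with the following property. Near any point outside it, either $\psi$ is $C^2$, or $\psi$ is $C^2$ on both sides of a smooth hypersurface and the bounded Hessian extends continuously from each side. In the second case the two limits agree on the tangent hyperplane, because $\nabla\psi$ is continuous. They thus differ by a matrix of rank at most one, and their indices differ by at most one. As their determinants have the same sign, the indices agree. The complement of the exceptional set is connected and dense, so the index is a constant $k$.

Choose a small $v$ outside the $\nabla\psi$-image of the null set where $\psi$ is not locally $C^2$. Then $\nabla\psi=v$ has exactly $d$ solutions, all in the open unit ball. Let $\beta$ be smooth with compact support and equal to 1 on that ball. If $v$ is small enough, these solutions are the only critical points of

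$$\tilde\psi=\psi-\beta\,\langle v,\cdot\rangle .$$

They are nondegenerate of index $k$. The gradient of $\tilde\psi$ is Lipschitz, and its norm tends to infinity at infinity. Morse theory [2] therefore gives

$$\dim H_k(\mathbb R^\nu,\{\tilde\psi\le-s\})=d\qquad\text{for large }s.$$

For large $s$ this sublevel set equals $\{\psi\le-s\}$, which is a radial deformation retract of $X$. The exact sequence of the pair $(\mathbb R^\nu,X)$ completes the proof. □

The next lemma improves Proposition 3 when one variable enters only linearly.

**Lemma 5** *Fix $\nu\ge2$ and $s\ge1$, and put $Y=\mathbb S^{\nu-1}\times\mathbb R^s$ and $N=\dim Y$. Let $\varphi_1,\dots,\varphi_r$ be polynomials of degree at most 2 of the form*

$$\varphi_j(w,z)=\varepsilon_jz_1+\tilde\varphi_j(w,z_2,\dots,z_s),\qquad\varepsilon_j\in\mathbb R .$$

*Then $\Omega=\{y\in Y\mid\varphi_j(y)<0\ \forall j\}$ has $o(r^N)$ components as $r\to\infty$, uniformly in the polynomials.*

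*Proof* Scale so that $\varepsilon_j\in\{-1,0,1\}$, and add small generic positive constants to the $\varphi_j$. By Sard's theorem, at most $N$ of the new polynomials vanish at any point of $Y$. Each component of $\Omega$ contains a component of the new set $\Omega'=\{\varphi_j\le0\ \forall j\}$.

In each component of $\Omega'$, pick a point with a largest active set $I$. The component of $\{y\in Y\mid\varphi_j(y)=0,\ j\in I\}$ through this point stays in $\Omega'$, since otherwise a further index would become active. By Proposition 3, each $I$ therefore occurs for a bounded number of components. There are $O(r^{N-1})$ sets with $|I|<N$. Call an $N$-element set an *edge* if it is the active set of a point of $\Omega'$. It remains to show that there are $o(r^N)$ edges.

Suppose not. By Erdős's theorem [7], an $N$-uniform hypergraph of positive density on sufficiently many vertices contains a complete $N$-partite subhypergraph with parts of any prescribed size. So we find arbitrarily large disjoint index sets $J_1,\dots,J_N$ such that every $j=(j_1,\dots,j_N)\in J_1\times\dots\times J_N$ is an edge. Let $y(j)\in\Omega'$ be a point with this active set. After shrinking the parts, $\varepsilon_i$ is constant on each $J_l$. For distinct $i,i'\in J_l$, the difference $\varphi_i-\varphi_{i'}$ then does not depend on $z_1$, and it is positive at $y(j)$ if $i=j_l$.

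Consider all ways of choosing one increasing triple from each part. Color each choice by the signs of all differences within these triples at the $3^N$ associated points $y(j)$. The number of colors depends only on $N$. By the product Ramsey theorem [10], for any prescribed $t$ we may shrink the parts to size $t$ so that all choices have the same color. Label each part by $1,\dots,t$.

Let $1<j_l<t$ for all $l$. In part $l$, the sign of $\varphi_i-\varphi_{i+1}$ at $y(j)$ is

- independent of $i$ for $i+1<j_l$,
- positive for $i+1=j_l$,
- negative for $i=j_l$,
- independent of $i$ for $i>j_l$.

For the first and last statements use the triples $(i,i+1,j_l)$ and $(j_l,i,i+1)$, keeping the triples in the other parts fixed. In this sign sequence a plus is followed by a minus exactly once, and that position determines $j_l$.

Thus $N(t-1)$ polynomials have at least $(t-2)^N$ sign vectors on $\mathbb S^{\nu-1}\times\mathbb R^{s-1}$. This variety has dimension $N-1$, so Proposition 3 allows only $O(t^{N-1})$ sign vectors. For large $t$ we have a contradiction. □

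**Theorem 3** (Maximal multiplicity) *For all $m\ge2$ and $r\ge1$,*

$$R(r,m-1)-1\le d(m,r)\le C_m\,r^{m-2}.$$

*There are numbers $r_0(m)$, with $r_0(m)=1$ for $m\le4$, such that*

$$d(m,r)=2\sum_{i=0}^{m-2}\binom{r-1}{i}-1\qquad\text{for all }r\ge r_0(m).$$

*Proof* The lower bound follows from Theorem 1. For the upper bounds, Lemma 2 allows us to assume $\bar\lambda\ne0$ and $\nu\ge2$.

*Step 1: the directions of negative curvature.* A small symmetric perturbation makes $W$ invertible without changing the type of $F$. Put $Q=W^{-1}$, choose $t>0$ with $t\|Q\|<1$, and define on $E$

$$\Phi(w)=\theta(w)+\tfrac12\langle Qw,w\rangle,\qquad\psi(\zeta)=\min_w\Big\{\Phi(w)+\frac{\|w-\zeta\|^2}{2t}\Big\}.$$

The expression in braces is strongly convex in $w$. For $\eta\in\partial\theta(w)$,

$$\nabla\psi\big(w+t(\eta+Qw)\big)=\eta+Qw=QF(w+\eta).$$

The map $w+\eta\mapsto w+t(\eta+Qw)$ is a positively homogeneous bi-Lipschitz homeomorphism of $E$. Hence $\nabla\psi$ is of type $d$. By (6), $\psi$ is semialgebraic. So Lemma 4 applies and defines an index $k$.

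The set of pairs $(w,\zeta)$ at which the expression in braces is negative has two deformation retractions. One moves $\zeta$ linearly to $w$, and the other moves $w$ linearly to the minimizer belonging to $\zeta$. They show that $\{\psi<0\}$ and $\{\Phi<0\}$ are homotopy equivalent. The latter set is a relatively open cone in $\mathcal C$. It is thus a manifold with boundary, and is homotopy equivalent to its interior. Writing $\mathbb S_E$ for the unit sphere of $E$, we may therefore use

$$X=\{w\in\mathbb S_E\cap\operatorname{ri}\mathcal C\mid\Phi(w)<0\}$$

in the formulas of Lemma 4. If $k=0$ or $k=\nu$, they give $d=1$. So let $1\le k<\nu$.

*Step 2: a description by at most $r$ inequalities.* Put

$$J=\{j\mid\mu_j>0\text{ for some }\mu\in M\},\qquad Z=\operatorname{span}\{n_j\mid j\in J\},\qquad\rho=\dim Z\ge1.$$

For $w\in\mathcal C$ and $\mu\in M$ we have $\sum_j\mu_j\langle n_j,w\rangle=0$, with all terms nonpositive. Hence $E\subset Z^\perp$ and $\nu+\rho\le m$. Define

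$$q_j(w)=\tfrac12D^2h_j(\bar y)(w,w)+\frac{\langle n_j,\bar\lambda\rangle}{2\|\bar\lambda\|^2}\langle Qw,w\rangle,\qquad\Phi_\mu=\sum_{j\in J}\mu_jq_j .$$

Then $\Phi=\max_{\mu\in M}\Phi_\mu$ on $\mathcal C$.

By MFCQ, the nonzero vectors $\mu\ge0$ supported in $J$ with $\sum_j\mu_jn_j\in\mathbb R\bar\lambda$ are exactly the positive multiples of the points of $M$. The theorem of the alternative for strict linear inequalities therefore shows that $X$ is the projection of the set $\Omega$ of all $(w,z)\in\mathbb S_E\times(Z\cap\bar\lambda^\perp)$ satisfying

$$\langle n_j,z\rangle+q_j(w)<0\quad(j\in J),\qquad\langle n_j,w\rangle<0\quad(n_j\notin E^\perp).$$

These are at most $r$ inequalities on a variety of dimension $\nu+\rho-2\le m-2$. The set $\Omega$ is open in this variety and has convex fibers over $X$. A partition of unity gives a continuous section, so $\Omega$ is homotopy equivalent to $X$.

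Proposition 3 now gives $d\le C_mr^{m-2}$. Together with Lemma 5 it also gives

$$d\le C_m\,r^{m-3}\ \text{ if }k\ge2,\qquad d=o(r^{m-2})\ \text{ if }k=1,\ \rho\ge2, \tag{12}$$

uniformly over all programs with the given $m$.

*Step 3: index one.* Call a vertex $\mu$ of $M$ *essential* if $\Phi=\Phi_\mu$ on a nonempty open subset of $E$. Such open sets have a dense union in $\mathcal C$. By continuity, $\Phi$ is the maximum of the essential forms on $\mathcal C$.

Let $H_\mu$ be the Hessian on $E$ of an essential form. Convexity of $\theta$ gives $H_\mu\succeq Q$, so $I+tH_\mu$ is positive definite. On some open set the Hessian of $\psi$ equals $H_\mu(I+tH_\mu)^{-1}$. Therefore $H_\mu$ is nonsingular of index $k$.

If $k=1$, then $\{\Phi_\mu<0\}$ consists of two open convex cones on opposite sides of a linear hyperplane. The set $\{\Phi<0\}$ avoids these hyperplanes and meets each of their chambers in a convex set. If $M$ has $V$ vertices, it follows that

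$$d=b_0(X)-1\le R(V,\nu)-1. \tag{13}$$

For $\rho=1$, the polytope $M$ is a simplex with at most $r$ vertices, and (13) gives $d\le R(r,m-1)-1$. Since $R(r,m-1)\sim2r^{m-2}/(m-2)!$, the cases in (12) obey the same bound for large $r$. This proves the existence of $r_0(m)$.

*Step 4: $m\le4$.* Apart from $k=\rho=1$, only $(\nu,\rho,k)=(2,2,1)$ and $(3,1,2)$ remain. Both require $m=4$, where the asserted bound is $r^2-r+1$.

In the first case, a vertex of $M$ is determined by its support. This is either one index with $n_j$ parallel to $\bar\lambda$, or a pair containing no such index. Since $\rho=2$, some $n_i$ is not parallel to $\bar\lambda$. Adjoining this $i$ to the one-element supports shows that $V\le\binom r2$. So (13) gives $d\le r^2-r-1$.

In the second case, $M$ has $|J|$ vertices. The complement of $X$ in the 2-sphere is a union of at most $r$ sets, each of which is a hemisphere or a set $\{\Phi_\mu\ge0\}$ with $\mu$ essential. A set of the latter kind has two components, because $H_\mu$ has one positive and two negative eigenvalues. Alexander duality yields $d=b_1(X)\le2r-1\le r^2-r+1$. □

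*Remark 2* (The remaining range). For $m\ge5$, the number $r_0(m)$ comes from a Ramsey argument and we have not estimated it. Whether equality holds in (4) for $m\ge5$ and $r<r_0(m)$ is not decided here.
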